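\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Preventing Simplex Stalling by Perturbing the Right-Hand Side}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
At a degenerate vertex of a linear program with $n$ variables and $m$ equations, the simplex algorithm may pivot for a long time without moving. Kukharenko and Sanit\`a showed that $n-m-1$ degenerate pivots suffice to leave a non-optimal vertex if ties in the ratio test may be broken freely. They asked whether a similar result can be obtained by perturbation.

We prove that it can. For every feasible basis with $k$ basic variables at zero, there is an arbitrarily small perturbation of the right-hand side under which at most $\min\{k,n-m-1\}$ strictly improving pivots lead to an edge leaving the vertex. The bound is tight, the edge can be any steepest edge, and the perturbation can be computed in polynomial time. We also show that the simplex algorithm can follow an entire generic shadow path with at most $\min\{m,n-m\}$ degenerate pivots per vertex.
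\end{abstract}

\section{Introduction}

The simplex algorithm solves a linear program (LP) by moving between feasible bases. In each step, called a \emph{simplex pivot}, a variable of negative reduced cost enters the basis, and a ratio test selects a variable to leave. If some basic variables are zero, the pivot may be \emph{degenerate}: the basis changes but the vertex does not. A long run of degenerate pivots is known as \emph{stalling}.

The classical remedy for degeneracy is to perturb the right-hand side, either explicitly or through the lexicographic rule~\cite{Charnes,DOW,Wolfe}. A degenerate vertex then splits into a cluster of non-degenerate ones, and every pivot strictly improves the objective. This excludes cycling. However, the cluster may have exponentially many vertices, and one still needs a short monotone path out of it. A polynomial bound valid for all perturbations would imply the polynomial Hirsch conjecture, since every LP is, up to scaling, a perturbation of one with right-hand side zero.

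Stalling has been bounded for network problems~\cite{Cunningham} and for totally unimodular matrices~\cite{KP}. For general LPs, Kukharenko and Sanit\`a~\cite{KS} proved that a non-optimal vertex can be left after at most $n-m-1$ degenerate simplex pivots, and after at most $\min\{n-m-1,m-1\}$ if a better vertex exists. Black, Kafer and Sanit\`a~\cite{BKS} showed that one can moreover leave along a prescribed shadow edge, provided the starting basis lies on the shadow. At an optimal vertex, $n-m$ degenerate simplex pivots suffice to reach some optimal basis~\cite[Lemma~5]{Sanita}.

These general results rely on a freedom that perturbation removes: at each degenerate pivot they choose any convenient variable among those tied in the ratio test. Kukharenko and Sanit\`a point out that their bases may become infeasible after perturbation, and ask in their final remarks whether a short monotone escape can be achieved by perturbing. They also note that rock extensions~\cite{KK} do not settle the question, because that construction changes the constraint matrix and its paths need not be monotone. Our main result, proved in Section~\ref{sec:main}, gives a positive answer for every starting basis.

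\begin{theorem}\label{th:main}
Consider an LP $\min\{c^Tx: Ax=b,\ x\ge0\}$ with $A\in\R^{m\times n}$ of rank $m<n$. Let $B$ be a feasible basis with vertex $x$, and let $k$ be the number of basic variables that are zero. There are a vector $p\in\R^m$ and bases $B=B^0,B^1,\dots,B^t$ of $x$ with the following properties. For every $\varepsilon>0$, each step $B^q\to B^{q+1}$ is a non-degenerate simplex pivot, without ties in the ratio test, for the right-hand side $b+\varepsilon p$. Moreover:
\begin{itemize}
\item[(a)] If $x$ is not optimal, then $t\le\min\{k,n-m-1\}$, and from $B^t$ the simplex algorithm can leave $x$ along an improving edge. One may prescribe any edge-direction $y$ that is steepest for some positive weights on the non-basic variables of $B$, and then $t=|\supp(y)\setminus B|-1$.
\item[(b)] If $x$ is optimal, then $t\le\min\{k,n-m\}$ and $B^t$ is an optimal basis.
\end{itemize}
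For rational data, $p$ and the bases can be computed in polynomial time.
\end{theorem}

The same steps are degenerate simplex pivots of the unperturbed LP, and $k\le m-1$ whenever a better vertex exists. So Theorem~\ref{th:main} implies both bounds of~\cite{KS}. The count $|\supp(y)\setminus B|-1$ already appears, without perturbation, in~\cite[Theorem~4]{BKS}. What is new is that it can be attained by a strictly monotone path on a single perturbed polyhedron, where the leaving variables are no longer ours to choose. Section~\ref{sec:examples} shows that the sequences of~\cite{KS,BKS} need not survive any perturbation, already for $k=2$. It also shows that our bounds are tight for all $k,m,n$, even if arbitrary basis exchanges are allowed.

Section~\ref{sec:bounds} gives two consequences for complete runs of the algorithm. First, the procedure of~\cite{BKS} cannot in general be repeated, as its authors explain, because it may end at a basis that is off the shadow. We can prescribe the final basis, and so follow a whole shadow path. Second, we improve the bound of~\cite[Theorem~3]{KS} on the total number of pivots by a factor of at least $n-m$ in its leading term.

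Our construction solves auxiliary LPs, as one must in general to find the guiding directions of~\cite{KS,BKS}. Once a direction is given, those rules run in strongly polynomial time. We match this only under a general position assumption, in which case the ordinary lexicographic perturbation suffices (Theorem~\ref{th:lex}). The result thus concerns the existence of short pivot sequences, and is not a faster way to solve LPs.

\section{Antistalling perturbation}\label{sec:main}

We fix notation, explain the construction geometrically, and then prove Theorem~\ref{th:main}.

\subsection{Preliminaries}

We work with the LP
\begin{equation}\label{eq:LP}
\min\{c^Tx : Ax=b,\ x\ge 0\},\qquad A\in\R^{m\times n},\quad \mathrm{rank}(A)=m<n .
\end{equation}
The submatrix of a matrix $M$ with rows $S$ and columns $T$ is $M_{S,T}$. Inequalities between vectors, including strict ones, hold in every coordinate, and $\one$ is the all-ones vector.

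For a basis $B$ we put $N=[n]\setminus B$, $\overline A=A_B^{-1}A_N$ and $\overline c^{\,T}=c_N^T-c_B^T\overline A$. The rows of $\overline A$ are indexed by $B$. Every $y\in\ker(A)$ satisfies
\begin{equation}\label{eq:ker}
y_B=-\overline A y_N\qquad\text{and}\qquad c^Ty=\overline c^{\,T}y_N .
\end{equation}
The \emph{pivot direction} of $f\in N$ is the vector $y\in\ker(A)$ with $y_f=1$ and $y_{N\setminus\{f\}}=0$. A feasible basis is \emph{optimal} if $\overline c\ge0$. A basis is a \emph{basis of} the vertex $x$ if it contains $\supp(x)$.

For a basis $B$ of $x$, let $W=\{i\in B:x_i=0\}$, so that $k=|W|=m-|\supp(x)|$. The \emph{feasible directions} at $x$ are the vectors $y\in\ker(A)$ with $y_N\ge0$ and $\overline A_{W,N}\,y_N\le0$. They form a cone whose extreme rays are the \emph{edge-directions}. Given weights $h\in\R^N$ with $h>0$, an edge-direction is \emph{steepest} if it maximizes $-c^Ty/h^Ty_N$ over all non-zero feasible directions. At a non-optimal vertex a steepest edge-direction exists and is improving. Its edge may be unbounded, in which case following it proves that the LP is unbounded.

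\begin{definition}\label{def:path}
Bases $B^0,\dots,B^t$ of $x$ form a \emph{perturbed path} of length $t$ if
\begin{itemize}
\item[(i)] each $B^{q+1}$ arises from $B^q$ by one exchange, in which the entering variable has negative reduced cost at $B^q$; and
\item[(ii)] there is $p\in\R^m$ with $A_{B^q}^{-1}p>0$ for all $q$.
\end{itemize}
\end{definition}

A perturbed path has the pivot property stated in Theorem~\ref{th:main}. Indeed, $A_{B^q}^{-1}(b+\varepsilon p)>0$ for all $q$ and all $\varepsilon>0$. Let $B^{q+1}=(B^q\cup\{f\})\setminus\{j\}$. For $b+\varepsilon p$, the two basic solutions differ by a positive multiple of the pivot direction of $f$, and $j$ is the only variable of $B^q$ that vanishes in the second one. So $j$ is the unique winner of the ratio test. In particular the pivot direction is negative in coordinate $j$. Since $x_j=0$, the exchange is also a degenerate simplex pivot of~\eqref{eq:LP}.

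We also use the following classical fact~\cite{Charnes}. If $B$ is feasible and $\eta>0$ is small enough, then $B$ is feasible for
\begin{equation}\label{eq:charnes}
b'=b+A_B(\eta,\eta^2,\dots,\eta^m)^T ,
\end{equation}
and every basis that is feasible for $b'$ is non-degenerate for $b'$ and feasible for $b$.

\subsection{A geometric intuition}

Suppose we want to pass from $B$ to another basis $(B\setminus S)\cup T$ of $x$, where $|S|=|T|=t$. Keep only the variables $u=x_T$ and the rows in $S$, and let $M=\overline A_{S,T}$. After perturbation, the two bases become the vertices $0$ and $M^{-1}\beta$ of the polyhedron
\[
\{u\in\R^T: u\ge0,\ Mu\le\beta\}.
\]
This is the intersection of two simplicial cones, and we want a path of $t$ edges between their apexes. For fixed $\beta$ this is the setting of the $d$-step conjecture, which is false even without monotonicity~\cite{KW,Santos}. Here, however, we may place the second apex anywhere in the interior of the cone
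\[
C(M)=\{u: u\ge0,\ Mu\ge0\}.
\]

We move it far out, close to an extreme ray $z$ of $C(M)$. The apexes are then near the two ends of a long edge parallel to $z$. At each end there remains a problem of the same kind, and the two dimensions add up to $t-1$. We solve these problems recursively, at different scales so that they do not interfere.

The difficulty is to choose $z$ so that the objective is well behaved in both subproblems. Two successive optimizations over a section of $C(M)$ achieve this. The first selects a face, any point of which suits the far end. The second selects a vertex of that face which also suits the near end.

\subsection{Proof of Theorem~\ref{th:main}}

Let $M\in\R^{S\times T}$ and $g\in\R^T$ with $|S|=|T|=t$. In the application $g=-\overline c_T$, so $g$ is to be increased. We call $(M,g)$ an \emph{admissible pair of order $t$} if
\begin{itemize}
\item[(A1)] $M$ is non-singular;
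\item[(A2)] there is $u>0$ with $Mu>0$;
\item[(A3)] $g^Tu>0$ for every non-zero $u\in C(M)$.
\end{itemize}
The empty pair, of order $0$, is admissible. Vectors are padded with zeros when needed.

\begin{lemma}\label{lem:drop}
Let $M\in\R^{S\times T}$ with $|T|=|S|+1$. Suppose that $\ker(M)$ is spanned by a vector $z>0$, and that $g\in\R^T$ satisfies (A3). Then $(M_{S,T\setminus\{f\}},g_{T\setminus\{f\}})$ is admissible for some $f\in T$.
\end{lemma}

\begin{proof}
The matrix $M$ has full row rank, so the open set $\{u:Mu>0\}$ is non-empty. Choose $u$ in it such that $\min_i u_i/z_i$ is attained at a single index $f$. The vector $u-(u_f/z_f)z$ is zero at $f$, is positive elsewhere, and has the same image as $u$. This gives (A2). Property (A1) holds because $z_f\ne0$, and (A3) is inherited. \qed
\end{proof}

The next lemma is the core of the proof. If $M_{S^+,T^+}$ is a non-singular submatrix of $M$, with complementary rows $S_2$ and columns $T_2$, we define a \emph{contracted pair} $(M',g')$ as follows. For $a\in\R^{T_2}$, let $\Phi a$ be the unique $u\in\R^T$ with $u_{T_2}=a$ and $(Mu)_{S^+}=0$. Set
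\[
M'a=(M\Phi a)_{S_2},\qquad g'^Ta=g^T\Phi a .
\]
Thus $M'$ is the Schur complement of $M_{S^+,T^+}$ in $M$.

\begin{lemma}\label{lem:split}
Let $(M,g)$ be admissible of order $t\ge1$. There are partitions $S=S_1\cup\{j\}\cup S_2$ and $T=T_1\cup\{f\}\cup T_2$ and a vector $z\in C(M)$ such that, with $S^+=S_1\cup\{j\}$ and $T^+=T_1\cup\{f\}$:
\begin{itemize}
\item[(a)] $\supp(z)=T^+$, $(Mz)_{S_1}=0$ and $(Mz)_j>0$;
\item[(b)] $(M_{S_1,T_1},g_{T_1})$ is admissible;
\item[(c)] $M_{S^+,T^+}$ is non-singular, and the contracted pair $(M',g')$ is admissible.
\end{itemize}
\end{lemma}

\begin{proof}
By (A2) and (A3), $P=\{u\in C(M):g^Tu=1\}$ is a non-empty polytope.

\smallskip
\textbf{Step I:} \emph{a face of $P$.} Let $u^\circ$ maximize $\one^TMu$ over $P$. The optimal value $\gamma$ is positive by (A2). LP duality gives $\tilde\lambda,\tilde\sigma\ge0$ with $\gamma g=M^T(\one+\tilde\lambda)+\tilde\sigma$ and $\tilde\sigma^Tu^\circ=0$. Dividing by $\gamma$, we obtain
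\begin{equation}\label{eq:far}
g=M^T\lambda+\sigma,\qquad \lambda>0,\quad\sigma\ge0 ,
\end{equation}
and the face $F=\{u\in P:\sigma^Tu=0\}$ is non-empty.

\smallskip
\textbf{Step II:} \emph{the vector $z$.} Let $z$ be a vertex of $F$ that maximizes $\one^Tu$ over $F$. Put
\[
T^+=\supp(z),\qquad T_2=T\setminus T^+,\qquad Z=\{i\in S:(Mz)_i=0\}.
\]
Then $\supp(\sigma)\subseteq T_2$, and $Z\ne S$ by (A1). As $z$ spans an extreme ray of $C(M)$,
\begin{equation}\label{eq:line}
\{u: u_{T_2}=0,\ (Mu)_Z=0\}=\R z .
\end{equation}
Let $\theta=1/\one^Tz>0$ and $\tilde g=g-\theta\one$, so that $\tilde g^Tz=0$. We claim that
\begin{equation}\label{eq:rec}
u_{T_2}=0\ \text{ and }\ (Mu)_Z\ge0\quad\Longrightarrow\quad\tilde g^Tu\ge0 .
\end{equation}
For such $u$ and small $\alpha>0$, the vector $w=z+\alpha u$ is a non-zero element of $C(M)$ with $\sigma^Tw=0$. Hence $w/g^Tw\in F$, and the choice of $z$ gives $\one^Tw\le g^Tw/\theta$. That is, $0\le\tilde g^Tw=\alpha\tilde g^Tu$.

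\smallskip
\textbf{Step III:} \emph{the rows.} If $S'\subseteq S$ has $|T^+|+1$ elements, the subspace $\{u:(Mu)_{S'}=0\}$ has dimension $|T_2|-1$ by (A1). Its projection to $\R^{T_2}$ is therefore a proper subspace. Since (A2) is an open condition, there is $u^*>0$ with $Mu^*>0$ such that $u^*_{T_2}$ avoids these finitely many projections. Thus
\begin{equation}\label{eq:generic}
u_{T_2}=u^*_{T_2}\quad\Longrightarrow\quad Mu\text{ has at most }|T^+|\text{ zero entries}.
\end{equation}

The polyhedron $Y=\{u:u_{T_2}=u^*_{T_2},\ (Mu)_Z\ge0\}$ contains $u^*$, and $\tilde g^Tu$ is bounded below on it by~\eqref{eq:rec}. The minimum is attained on a minimal face of $Y$, which by~\eqref{eq:line} is a line parallel to $z$. Let $S_1\subseteq Z$ be the set of rows that vanish on this line. The kernel of $M_{S_1,T^+}$ is then spanned by $z_{T^+}$, so $|S_1|\ge|T^+|-1$. By LP duality,
\begin{equation}\label{eq:near}
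g_{T^+}=\theta\one+M_{S_1,T^+}^T\,\nu\qquad\text{for some }\nu\ge0 .
\end{equation}

Every row outside $Z$ strictly increases in direction $z$. Hence the line has a first point $v$ with $Mv\ge0$, and $(Mv)_j=0$ for some $j\notin Z$. By~\eqref{eq:generic}, $|S_1|=|T^+|-1$ and $Mv$ is positive on $S_2=S\setminus(S_1\cup\{j\})$. Since $(Mz)_j>0$, the matrix $M_{S^+,T^+}$ is non-singular.

\smallskip
\textbf{Step IV:} \emph{the two pairs.} By~\eqref{eq:near}, the pair $(M_{S_1,T^+},g_{T^+})$ satisfies (A3). Lemma~\ref{lem:drop} gives $f\in T^+$ such that (b) holds with $T_1=T^+\setminus\{f\}$. Statement (a) holds by construction.

For (c), the matrix $M'$ is non-singular as a Schur complement in a non-singular matrix. The vector $a=u^*_{T_2}>0$ has $\Phi a=v$, so $M'a=(Mv)_{S_2}>0$, which is (A2). Finally, let $a\in C(M')$ be non-zero and put $u=\Phi a$. Then $Mu\ge0$, and $Mu\neq0$ by (A1). By~\eqref{eq:far} and $\supp(\sigma)\subseteq T_2$,
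\[
g'^Ta=\lambda^TMu+\sigma_{T_2}^Ta>0 ,
\]
which is (A3). \qed
\end{proof}

A \emph{staircase} for a pair $(M,g)$ of order $t$ consists of a vector $\beta\in\R^S$, orderings $j_1,\dots,j_t$ of $S$ and $f_1,\dots,f_t$ of $T$, and points $u^0,\dots,u^t$ such that, for every $q$:
\begin{itemize}
\item[(S1)] the submatrix of $M$ with rows $j_1,\dots,j_q$ and columns $f_1,\dots,f_q$ is non-singular;
\item[(S2)] $u^q\ge0$ has support $\{f_1,\dots,f_q\}$, and $Mu^q\le\beta$ holds with equality exactly in the rows $j_1,\dots,j_q$;
\item[(S3)] $g^Tu^{q-1}<g^Tu^q$ if $q\ge1$.
\end{itemize}
In particular $u^0=0$, $\beta>0$ and $Mu^t=\beta$.

\begin{lemma}\label{lem:stair}
Every admissible pair has a staircase.
\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=0$ being trivial. Apply Lemma~\ref{lem:split}. Let $(\beta^1;u^0,\dots,u^r)$ be a staircase for $(M_{S_1,T_1},g_{T_1})$, and let $(\beta^2;a^0,\dots,a^s)$ be one for $(M',g')$. Here $r+s+1=t$. Order the rows as $S_1,j,S_2$ and the columns as $T_1,f,T_2$, using the orders of the two staircases inside the blocks. Then (S1) follows from Lemma~\ref{lem:split}(c) and the determinant formula for Schur complements.

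For constants $K,L>0$ to be chosen, define
\[
u^{r+1+q}=u^r+Lz+K\Phi a^q\quad(0\le q\le s),\qquad \beta=M(u^r+Lz)+K\beta^2 .
\]
Property (S3) holds because $g^Tz>0$ and $g^T\Phi a^q=g'^Ta^q$.

Consider (S2) for $u^q$ with $q\le r$. The slack vector is
\[
\beta-Mu^q=M(u^r-u^q)+LMz+K\beta^2 .
\]
On $S_1$ it equals $\beta^1-M_{S_1,T_1}u^q$, the slack in the first staircase. On $S_2$ we have $Mz\ge0$ and $\beta^2>0$. So we can fix $K$ so large that the slack on $S_2$ is positive for all $q\le r$ and all $L>0$. In row $j$ the slack is positive for large $L$, since $(Mz)_j>0$.

Now consider $u^{r+1+q}$. Its slack vector $K(\beta^2-M\Phi a^q)$ is zero on $S^+$ and equals $K(\beta^2-M'a^q)$ on $S_2$. Its restriction to $T_2$ is $Ka^q$. With $K$ fixed, its restriction to $T^+$ is positive for large $L$, since $\supp(z)=T^+$. So (S2) holds for these points as well. \qed
\end{proof}

We now return to the LP.

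\begin{lemma}\label{lem:transfer}
Let $B$ be a basis of $x$, and let $S\subseteq W$ and $T\subseteq N$ be such that $(\overline A_{S,T},-\overline c_T)$ is admissible. Then there is a perturbed path of length $|S|$ from $B$ to $(B\setminus S)\cup T$.
\end{lemma}

\begin{proof}
Take a staircase and put $B^q=(B\setminus\{j_1,\dots,j_q\})\cup\{f_1,\dots,f_q\}$. This is a basis by (S1), and it is a basis of $x$ because $S\subseteq W$. Extend $\beta$ to $B$ by choosing $\beta_i>\max_q(\overline Au^q)_i$ for $i\in B\setminus S$, and let $p=A_B\beta$.

Define $\xi^q\in\R^n$ by $\xi^q_N=u^q$ and $\xi^q_B=\beta-\overline Au^q$. Then $A\xi^q=p$, and by (S2) the vector $\xi^q$ is non-negative with support $B^q$. This is condition (ii) of Definition~\ref{def:path}. The difference $\xi^{q+1}-\xi^q$ is a positive multiple of the pivot direction of $f_{q+1}$ at $B^q$. Its cost is negative by~\eqref{eq:ker} and (S3), which gives (i). \qed
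\end{proof}

\begin{lemma}\label{lem:shortcut}
Let $B$ and $B'$ be bases of $x$ that are both feasible and non-degenerate for some right-hand side $b'$. Let $w\in\R^n$ be a cost vector whose reduced costs at $B$ are all positive, and suppose that the reduced costs of $c+w$ at $B'$ are non-negative. Then there is a perturbed path from $B$ to $B'$ of length $|B\setminus B'|\le\min\{k,n-m\}$.
\end{lemma}

\begin{proof}
Let $S=B\setminus B'\subseteq W$, $T=B'\setminus B\subseteq N$ and $M=\overline A_{S,T}$. The matrix $M$ is non-singular because $B'$ is a basis. If $\xi,\xi'$ are the basic solutions of $B,B'$ for $b'$, then $u=\xi'_T>0$ satisfies $Mu=\xi_S>0$ by~\eqref{eq:ker}. This gives (A1) and (A2).

Let $u\in C(M)$ be non-zero, and let $y\in\ker(A)$ have $y_N=u$. Then $w^Ty>0$. Moreover $y_S=-Mu\le0$ and $y_{N\setminus T}=0$, so $y$ is non-positive outside $B'$. Applying~\eqref{eq:ker} at $B'$ gives $(c+w)^Ty\le0$. Hence $-\overline c_T^{\,T}u=-c^Ty\ge w^Ty>0$, which is (A3). Now apply Lemma~\ref{lem:transfer}. \qed
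\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
\textbf{Part (a).} Let $y$ be a steepest edge-direction for the weights $h$, and let $\theta=-c^Ty/h^Ty_N>0$. Put $g=-\overline c$, $T=\supp(y)\cap N$ and $Z=\{i\in W:y_i=0\}$. The vector $y_N$ maximizes $(g-\theta h)^Tu$ over the cone $\{u\ge0:\overline A_{W,N}\,u\le0\}$. By LP duality, $g_T-\theta h_T$ is a non-negative combination of the rows of $\overline A_{Z,T}$.

Since $y$ is an edge-direction, the kernel of $\overline A_{Z,T}$ is spanned by $y_T>0$. By Carath\'eodory's theorem the combination can be supported on linearly independent rows. Extend these to a set $S\subseteq Z$ of $|T|-1$ independent rows. Then
\begin{equation}\label{eq:good}
\ker(\overline A_{S,T})=\R y_T,\qquad g_T=\theta h_T+\overline A_{S,T}^{\,T}\lambda\quad\text{with }\lambda\ge0 .
\end{equation}
So (A3) holds for $(\overline A_{S,T},g_T)$. Lemmas~\ref{lem:drop} and~\ref{lem:transfer} give $f\in T$ and a perturbed path from $B$ to $B^t=(B\setminus S)\cup(T\setminus\{f\})$, with
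\[
t=|S|=|T|-1\le\min\{k,n-m-1\}.
\]
As $\supp(y)\subseteq B^t\cup\{f\}$ and $y_f>0$, the pivot direction of $f$ at $B^t$ is $y/y_f$. It is improving and feasible at $x$.

\smallskip
\textbf{Part (b).} Let $b'$ be as in~\eqref{eq:charnes}, and define $w$ by $w_B=0$ and $w_N=\one$. For $\tau>0$, the LP with cost $c+\tau w$ and right-hand side $b'$ is feasible. It is bounded because~\eqref{eq:LP} is bounded and $w\ge0$. Some basis $B'$ is optimal for it for a sequence of values $\tau\to0$. By continuity, the reduced costs of $c$ at $B'$ are non-negative.

Fix one such $\tau$. The basis $B'$ is also feasible for $b$, and $x$ is the unique minimizer of $c+\tau w$ over the feasible region of~\eqref{eq:LP}. So $B'$ is a basis of $x$. Lemma~\ref{lem:shortcut}, applied with $\tau w$, gives the required path.

\smallskip
\textbf{Running time.} The initial pair is found by linear programming. In part (b) it suffices to take $\eta$ and $\tau$ of the form $2^{-\pi}$, with $\pi$ polynomial in the input size. The orderings of the staircase come from $t$ applications of Lemma~\ref{lem:split}, each of which needs a constant number of LPs and some linear algebra. Contraction amounts to pivoting, so every pair in the recursion is part of a simplex tableau of~\eqref{eq:LP} and has polynomial encoding size.

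The points chosen in Lemma~\ref{lem:drop} and in Step~III need only avoid hyperplanes whose normals have polynomial size. They are obtained from a solution of the strict inequalities by adding $(\eta,\eta^2,\dots)$, again with $\eta=2^{-\pi}$. Once the bases are known, we find $p$ by solving $A_{B^q}^{-1}p\ge\one$ for $q=0,\dots,t$. \qed
\end{proof}

In general position the perturbation can be taken in its classical form. If the objective is ignored, lexicographic perturbations are known to admit short paths, since they correspond to placing triangulations (see~\cite{DRS}). The point of the next result is that a suitable order makes such a path monotone.

\begin{theorem}\label{th:lex}
In Theorem~\ref{th:main}(a), suppose that every square submatrix of $\overline A_{W,N}$ is non-singular. Then, after reordering $B$, one can take $p=A_B(\eta,\eta^2,\dots,\eta^m)^T$ for any sufficiently small $\eta>0$. Given $y$ and $h$, the order and the pivots can be computed in strongly polynomial time.
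\end{theorem}

\begin{proof}
Let $g=-\overline c$. Call $(S,T)$ \emph{good} if $S\subseteq W$, $T\subseteq N$, $|T|=|S|+1$, the kernel of $M=\overline A_{S,T}$ is spanned by some $z>0$, and $g_T=\theta h_T+M^T\lambda$ with $\theta>0$ and $\lambda\ge0$. We scale $z$ so that $h_T^Tz=1$, and then $g_T^Tz=\theta>0$. The pair in~\eqref{eq:good} is good, and general position forces $S=Z$ there.

Let $(S,T)$ be good with $S\ne\emptyset$. For $l\in S$ define $r^l$ by $Mr^l=e_l$ and $h_T^Tr^l=0$. This vector has a negative entry, so $\alpha_l=\max\{\alpha:z+\alpha r^l\ge0\}$ is finite and positive. Choose $j\in S$ minimizing $\alpha_j\lambda_j$, and let $i$ be a zero coordinate of $z'=z+\alpha_jr^j$. The non-zero vector $z'$ is annihilated by the $|T|-2$ rows in $S\setminus\{j\}$. By general position, $i$ is its only zero coordinate.

Every $u\in\R^T$ satisfies $u_i=z_i\,h_T^Tu+\sum_l r^l_i\,(Mu)_l$. If $u_i=0$, adding $\alpha_j\lambda_j/z_i$ times this identity to the expression for $g_T^Tu$ gives
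\[
g_T^Tu=(\theta+\alpha_j\lambda_j)\,h_T^Tu+\sum_{l\in S}\Big(\lambda_l+\alpha_j\lambda_j\frac{r^l_i}{z_i}\Big)(Mu)_l .
\]
We have $r^l_i/z_i\ge-1/\alpha_l$, with equality for $l=j$. So all coefficients in the sum are non-negative, and that of row $j$ is zero. Hence $(S\setminus\{j\},T\setminus\{i\})$ is good, with kernel vector $z'$, and $(Mz')_j>0$.

Repeating this step gives good pairs $(\{j_1,\dots,j_q\},\{f_1,\dots,f_{q+1}\})$ for $q=t,\dots,0$, using only linear systems in the input data. Their kernel vectors $z^q$ satisfy $g^Tz^q>0$, and $(\overline Az^q)_{j_{q+1}}>0$ for $q<t$. Put $\beta_{j_q}=\eta^{m+1-q}$, and assign $\eta,\dots,\eta^{m-t}$ to the other rows. Let $u^0=0$ and $u^{q+1}=u^q+\gamma_qz^q$, where $\gamma_q$ is chosen so that $(\overline Au^{q+1})_{j_{q+1}}=\beta_{j_{q+1}}$.

By induction $u^q=O(\eta^{m+1-q})$, whereas $\beta_l\ge\eta^{m-q}$ for $l\notin\{j_1,\dots,j_q\}$. For small $\eta$, these rows therefore have positive slack at $u^q$, and $\gamma_q>0$. Thus (S1)--(S3) hold and all other rows stay slack. As in Lemma~\ref{lem:transfer}, we obtain a perturbed path with $p=A_B\beta$. At its last basis, the pivot direction of $f_{t+1}$ is a positive multiple of $y$. \qed
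\end{proof}

\section{From single vertices to general bounds}\label{sec:bounds}

In this section we assume that~\eqref{eq:LP} has an optimal solution, and we fix an initial feasible basis $B^0$. All pivots are simplex pivots of~\eqref{eq:LP} itself. The degenerate ones at each vertex form a perturbed path, with a new vector $p$ at each vertex.

We begin with shadow paths~\cite{GS}. Let $w\in\R^n$ be zero on $B^0$ and positive elsewhere. A \emph{circuit} is a non-zero vector of $\ker(A)$ with minimal support. Edge-directions and pivot directions are circuits. Call $\tau>0$ \emph{critical} if $c+\tau w$ is orthogonal to a circuit. Call $w$ \emph{generic} if there are finitely many critical values and each has only one such circuit, up to scaling. This excludes only finitely many hyperplanes of vectors $w$.

For generic $w$, the minimizers of $c+\tau w$ form a vertex or a bounded edge for every $\tau>0$. As $\tau$ decreases from $\infty$ to $0$ they trace a path from the initial vertex to an optimal one, the \emph{shadow path} of $w$.

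\begin{theorem}\label{th:shadow}
For generic $w$, the simplex algorithm started at $B^0$ can follow the shadow path of $w$ exactly and end at an optimal basis, with at most $\min\{m-|\supp(x)|,\,n-m\}$ degenerate pivots at each vertex $x$ of the path.
\end{theorem}

\begin{proof}
Define $b'$ from $B^0$ by~\eqref{eq:charnes}. The shadow path of $w$ for $b'$ is a sequence of adjacent non-degenerate bases $B^0=D_0,D_1,\dots,D_r$, and $D_r$ is optimal for $c$. There are non-critical values $\tau_0>\dots>\tau_r>0$ such that $c+\tau_qw$ has positive reduced costs at $D_q$. The pivot direction $y$ from $D_q$ to $D_{q+1}$ satisfies
\[
(c+\tau_qw)^Ty>0>(c+\tau_{q+1}w)^Ty .
\]
Hence $w^Ty>0$ and $c^Ty<0$.

Each $D_q$ is feasible for $b$, so it is optimal for $b$ whenever it is optimal for $b'$. The sequence therefore splits into consecutive blocks, one for each vertex of the shadow path for $b$. The exchange from one block to the next is a non-degenerate simplex pivot of~\eqref{eq:LP}.

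Consider a block $D_i,\dots,D_l$ with $i<l$, and let $\rho=\tau_l/\tau_i\in(0,1)$. The vector $w'=\frac{\rho}{1-\rho}(c+\tau_iw)$ has positive reduced costs at $D_i$, and $c+w'=(c+\tau_lw)/(1-\rho)$ has positive reduced costs at $D_l$. By Lemma~\ref{lem:shortcut}, the block can be replaced by a perturbed path from $D_i$ to $D_l$ of the claimed length. \qed
\end{proof}

Next assume $b\ne0$, and let $\delta$ and $\Delta$ be the smallest and largest non-zero coordinates of the vertices of~\eqref{eq:LP}. Put $\mu=\min\{m,n-m\}$. Kukharenko and Sanit\`a~\cite[Theorem~3]{KS} bound the total number of pivots by
\begin{equation}\label{eq:old}
\mu\,(n-m)\Big\lceil (n-m)\frac{\Delta}{\delta}\ln\frac{m\Delta}{\delta}\Big\rceil .
\end{equation}
They multiply a bound on the number of vertices, obtained by the method of Kitahara and Mizuno~\cite{KM}, by a bound on the pivots per vertex. We use the same method, but observe that an edge which takes more pivots to reach guarantees proportionally more progress. The argument uses only the steepness of the edge and the exact count in Theorem~\ref{th:main}(a), so it could also be based on~\cite{BKS} under the assumptions made there.

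\begin{theorem}\label{th:total}
From any feasible basis, an optimal basis can be reached with at most
\[
\mu^2\,\frac{\Delta}{\delta}\,\ln\frac{\mu\Delta}{\delta}+\mu^2+\mu
\]
simplex pivots, degenerate ones included.
\end{theorem}

\begin{proof}
Let $\kappa=\mu\Delta/\delta\ge1$. Fix an optimal basis $B^*$ with vertex $x^*$ and reduced costs $s^*\ge0$. Until an optimal vertex is reached, we use only the columns in $B^0\cup B^*$. The restricted LP has at most $\mu$ non-basic variables, and each of its feasible points satisfies
\begin{equation}\label{eq:gap}
\gap(x):=c^T(x-x^*)=\sum_{i\in B^0\setminus B^*}s^*_ix_i .
\end{equation}

A \emph{round} starts at a non-optimal vertex $x$ with non-basic set $N$. It applies Theorem~\ref{th:main}(a) with $h=\one$ and then moves along the steepest edge $y$ to a vertex $x'$. It consists of exactly $\ell=|\supp(y)\cap N|\le\mu$ pivots, and $x'_N$ has exactly $\ell$ non-zero entries. Comparing $y$ with the feasible direction $x^*-x$ gives
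\[
\frac{c^T(x-x')}{\one^Tx'_N}\ \ge\ \frac{\gap(x)}{\one^Tx^*_N}\ \ge\ \frac{\gap(x)}{\mu\Delta}.
\]
Since $\one^Tx'_N\ge\ell\delta$, it follows that
\begin{equation}\label{eq:contract}
\gap(x')\le(1-\ell/\kappa)\,\gap(x)\le e^{-\ell/\kappa}\,\gap(x).
\end{equation}

Group the rounds into \emph{phases}. A phase that starts with gap $G>0$ ends as soon as the gap is below $G/\kappa$. By~\eqref{eq:contract}, its rounds other than the last contain at most $\kappa\ln\kappa$ pivots in total. So a phase has at most $\kappa\ln\kappa+\mu$ pivots.

At the start of a phase, \eqref{eq:gap} gives $i\in B^0\setminus B^*$ with $s^*_ix_i\ge G/\mu$. Thus $x_i>0$ and $s^*_i\ge G/(\mu\Delta)$. From the end of the phase on, every vertex $\tilde x$ has $\tilde x_i\le\gap(\tilde x)/s^*_i<\delta$, and so $\tilde x_i=0$. Different phases therefore give different indices, and there are at most $\mu$ phases. Finally, Theorem~\ref{th:main}(b), applied to the full LP, reaches an optimal basis in at most $\mu$ more pivots. \qed
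\end{proof}

The leading term is smaller than~\eqref{eq:old} by a factor of at least $(n-m)^2/\mu\ge n-m$.

\subsection{Application to combinatorial LPs}

Whenever $\Delta/\delta$ is bounded by a constant, Theorem~\ref{th:total} gives $O(\mu^2\log\mu)$ pivots. For example, the fractional matching LP of a graph $(V,E)$ with $|E|\ge|V|$ has $m=|V|$ and $n-m=|E|$ after slack variables are added. Its vertices have coordinates in $\{0,\frac12,1\}$, and it includes bipartite matching as a special case. We obtain $O(|V|^2\log|V|)$ simplex pivots from any feasible basis, where~\eqref{eq:old} gives $O(|V||E|^2\log|V|)$.

\section{Examples}\label{sec:examples}

In each example the variables are $s_1,\dots,s_m\ge0$ and $u_1,\dots,u_{n-m}\ge0$, and the initial basis consists of the $s_i$.

\paragraph{(a) Earlier sequences need not survive perturbation.}
Minimize $-12u_1-8u_2+19u_3$ subject to
\[
s_1+2u_1+u_2-3u_3=0,\qquad s_2-4u_1-u_2+5u_3=0,\qquad s_3+u_3=1 .
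\]
The edge-directions at $u=0$ have $u$-parts $(1,1,1)$, $(\frac32,0,1)$ and $(\frac54,0,1)$. Only the first is improving. Guided by it, the rule of~\cite{KS} exchanges $s_1$ for $u_1$, after which the objective reads $6s_1-2u_2+u_3$. It then exchanges $s_2$ for $u_2$. The procedure of~\cite{BKS}, with auxiliary function $u_1+u_2+u_3$, does the same.

Suppose that $\{s_1,s_2,s_3\}$ and $\{u_1,u_2,s_3\}$ are both feasible for a right-hand side $b'$. Then the basic solution of the latter satisfies $0\le b'_2=-4u_1-u_2$. So $u_1=u_2=0$ and $b'_1=b'_2=0$, and the degenerate rows have not been perturbed at all. In contrast,
\[
\{s_1,s_2,s_3\},\qquad\{u_2,s_2,s_3\},\qquad\{u_2,u_3,s_3\}
\]
is a perturbed path leading to the same edge. The entering reduced costs are $-8$ and $-5$. For $p=(1,1,2)$, the vectors $A_{B^q}^{-1}p$ are $(1,1,2)$, $(1,2,2)$ and $(4,1,1)$.

\paragraph{(b) Tightness at a non-optimal vertex.}
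Let $0\le k\le m<n$ and $t=\min\{k,n-m-1\}$. Minimize $-u_1$ subject to
\[
s_i+u_i-u_{i+1}=0\ \ (i\le t),\qquad s_i=0\ \ (t<i\le k),\qquad s_i+\one^Tu=1\ \ (i>k).
\]
The vertex $u=0$ is not optimal, and every improving feasible direction has $0<u_1\le\dots\le u_{t+1}$. A basis at which it is a pivot direction contains at least $t$ of these variables. So $t$ basis exchanges are necessary.

\paragraph{(c) Tightness at an optimal vertex.}
Let $t=\min\{k,n-m\}$. Minimize $-u_1-\dots-u_t$ subject to
\[
s_i+u_i=0\ \ (i\le t),\qquad s_i=0\ \ (t<i\le k),\qquad s_i=1\ \ (i>k).
\]
The initial vertex is optimal. For $i\le t$, the variable $u_i$ has reduced cost $-1$ whenever it is non-basic. So every optimal basis contains $u_1,\dots,u_t$, and again $t$ exchanges are necessary.

\section{Final Remarks}

The perturbation in Theorem~\ref{th:main} is chosen for the given starting basis. A stronger reading of the question in~\cite{KS} asks for one perturbation under which \emph{every} vertex of the resulting cluster has a short monotone path out of it. We do not settle this version.

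We also choose a new perturbation at each vertex. It is open whether one perturbation, fixed at the start, can keep the number of consecutive degenerate pivots polynomial throughout a run.

Finally, Theorem~\ref{th:lex} computes the perturbation in strongly polynomial time from a steepest edge, but only in general position. It would be useful to remove this assumption, and to know whether an arbitrary improving feasible direction is enough.

\begin{thebibliography}{99}

\bibitem{BKS} Black, A.E., Kafer, S., Sanit\`a, L.: Escaping degeneracy by following shadow edges. arXiv:2610.12130 (2026)

\bibitem{Charnes} Charnes, A.: Optimality and degeneracy in linear programming. Econometrica \textbf{20}, 160--170 (1952)

\bibitem{Cunningham} Cunningham, W.H.: Theoretical properties of the network simplex method. Mathematics of Operations Research \textbf{4}, 196--208 (1979)

\bibitem{DOW} Dantzig, G.B., Orden, A., Wolfe, P.: The generalized simplex method for minimizing a linear form under linear inequality restraints. Pacific Journal of Mathematics \textbf{5}, 183--195 (1955)

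\bibitem{DRS} De Loera, J.A., Rambau, J., Santos, F.: Triangulations: Structures for Algorithms and Applications. Springer (2010)

\bibitem{GS} Gass, S., Saaty, T.: The computational algorithm for the parametric objective function. Naval Research Logistics Quarterly \textbf{2}, 39--45 (1955)

\bibitem{KP} Kabadi, S.N., Punnen, A.P.: Anti-stalling pivot rule for linear programs with totally unimodular coefficient matrix. In: Mathematical Programming and Game Theory for Decision Making. World Scientific (2008)

\bibitem{KK} Kaibel, V., Kukharenko, K.: Rock extensions with linear diameters. arXiv:2307.05246 (2023)

\bibitem{KM} Kitahara, T., Mizuno, S.: A bound for the number of different basic solutions generated by the simplex method. Mathematical Programming \textbf{137}, 579--586 (2013)

\bibitem{KW} Klee, V., Walkup, D.W.: The $d$-step conjecture for polyhedra of dimension $d<6$. Acta Mathematica \textbf{117}, 53--78 (1967)

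\bibitem{KS} Kukharenko, K., Sanit\`a, L.: On the number of degenerate simplex pivots. Mathematical Programming \textbf{216}, 757--791 (2026). arXiv:2311.15799

\bibitem{Sanita} Sanit\`a, L.: Polynomial sequences of Simplex pivots on 0/1-polytopes. arXiv:2611.26830 (2026)

\bibitem{Santos} Santos, F.: A counterexample to the Hirsch conjecture. Annals of Mathematics \textbf{176}, 383--412 (2012)

\bibitem{Wolfe} Wolfe, P.: A technique for resolving degeneracy in linear programming. Journal of the Society for Industrial and Applied Mathematics \textbf{11}, 205--211 (1963)

\end{thebibliography}

\end{document}
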